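# The optimal black-box convergence rate for nonlinear ill-posed equations with tangential cone constant one

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear ill-posed equations in Hilbert space whose operator has a bounded, Lipschitz continuous derivative and satisfies the tangential cone condition with constant $\eta=1$. This is the nonlinearity condition used by Ramlau and Teschke for their replacement functional iteration. Under a Hölder source condition with exponent $0<\nu<1/2$, global minimizers of the Tikhonov functional converge with order $\delta^{2\nu/(1+2\nu)}$. We show that no deterministic or randomized method can guarantee this order if it accesses the operator only through evaluations of $F$ and $F'$ whose number is bounded independently of the operator. The best worst-case order for such methods is exactly

$$\delta^{\mu},\qquad \mu=\frac{2\nu\theta}{1-2\nu+4\nu\theta},$$

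where $\theta=0.2771\ldots$ is an explicit transcendental number. A stopped replacement functional iteration attains it with polynomially many evaluations. For small noise we determine the optimal error up to absolute constants, for all $0\le\eta\le1$ and $0<\nu\le1/2$. For $\eta>1$ the uniqueness theorem of Ramlau and Teschke fails, and if also $\nu<1/2$, the worst-case error of such methods does not tend to zero.

## 1 Introduction

Let $F:X\to Y$ be a nonlinear operator between real Hilbert spaces. We want to approximate a solution $x^\dagger$ of

$$F(x)=y \tag{1.1}$$

from data $y^\delta$ with

$$\|y^\delta-y\|\le\delta. \tag{1.2}$$

Most iterative regularization methods for this problem are analysed under the tangential cone condition

$$\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\,\|F(x)-F(\tilde x)\|. \tag{1.3}$$

Hanke, Neubauer and Scherzer [6] used it with $\eta<1/2$ for the Landweber iteration. Gradient methods have since been treated for $\eta<1$ [12, 13]. Kindermann [12] also admits the constant one, for which he obtains weak convergence of a subsequence. Convergence rates need in addition a source condition such as

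$$x^\dagger-\bar x=(F'(x^\dagger)^*F'(x^\dagger))^\nu\omega,\qquad\|\omega\|\le\rho, \tag{1.4}$$

where $\bar x$ is an a priori guess. Newton type methods reach the order $\delta^{2\nu/(1+2\nu)}$ of the linear theory for $\nu\le1/2$ if $\eta$ is small, see [10]. For $\nu\ge1/2$ and a small source element, a Lipschitz continuous derivative suffices. Jin and Tautenhahn [11] prove this and state the corresponding question for $\nu<1/2$ as open.

Much less is required for global minimizers of the Tikhonov functional

$$J_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2. \tag{1.5}$$

For $\nu\le1/2$ they have the order of the linear theory whatever the size of $\eta$, cf. [7, 9]. The difficulty is to compute them. Ramlau [17] did so for $\nu=1/2$ and small $\omega$. Ramlau and Teschke [18] designed an iteration, based on replacement functionals, whose accumulation points are critical points of $J_\alpha$. Their Theorem 14 states that there is only one critical point if

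- $F$ is twice differentiable and $F'$ has Lipschitz constant $L$,
- (1.3) holds with $\eta=1$,
- $x^\dagger-\bar x=F'(x^\dagger)^*\omega$ with $L\|\omega\|<1/3$, and $\alpha\ge\delta/\|\omega\|$.

They point out that $0<\nu<1/2$ is not covered, and they expect that the nonlinearity condition can be weakened.

In this paper we determine how far their theory extends in $\nu$ and in $\eta$. We consider all methods that learn about $F$ by evaluating $F$ and $F'$ at points of their choice. The number of evaluations may depend arbitrarily on $\delta$, but its bound must not depend on the operator. Suppose that $F'$ is bounded and Lipschitz continuous and that $0<\nu<1/2$. As $\delta\to0$, the smallest worst-case error of such methods has the following order (Theorems 9 and 11).

| cone constant | optimal error |
|---|---|
| $\eta<1$ | $\big(\delta/\sqrt{1-\eta^2}\,\big)^{2\nu/(1+2\nu)}$ |
| $\eta=1$ | $\delta^\mu$ |
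| $\eta>1$ | bounded away from zero |

Here

$$\mu=\frac{2\nu\theta}{1-2\nu+4\nu\theta},\qquad\theta=\frac{\lambda}{1+\lambda},\qquad\lambda\,2^{1+\lambda}=1. \tag{1.6}$$

For $\nu=1/4$ and $\eta=1$, for example, global minimizers converge like $\delta^{1/3}$, whereas the best method converges like $\delta^{0.178\ldots}$. The two exponents meet exactly at $\nu=1/2$, the case treated in [18]. For $\eta\le1$ the iteration of [18], suitably stopped, is optimal, and no smallness of $L\rho$ is needed. Up to an arbitrarily slowly decaying factor, the lower bound $\delta^\mu$ holds along a sequence of noise levels for one fixed operator and one fixed solution (Theorem 10).

The idea is as follows. For $\eta<1$, condition (1.3) bounds $\|F(x+h)-F(x)\|$ by a multiple of $\|F'(x)h\|$. For $\eta=1$ this bound is lost, but along a line $F$ still cannot grow faster than $|t|^{2-\theta}$. Together with the Lipschitz condition this gives a Hölder estimate with exponent $\theta$, which controls all critical points of $J_\alpha$. Conversely, we build operators with exactly this growth in one direction and hide that direction in a space of high dimension.

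Several ingredients have precedents. For scalar functions, (1.3) with $\eta=1$ is a reverse Hölder condition on $F'$ in the sense of [3]. Power functions, averaged over intervals that reach across the origin, also give the best constants for the uncentred maximal operator [5]. Hiding a random direction is a standard device in the complexity theory of optimization [2, 16]. Lower bounds for local Markov chain methods in nonlinear regression were proved in [1]. Rates for exact and inexact critical points, with linear operators and non-convex penalties, were obtained in [15]. To our knowledge, neither the exponent $\mu$ nor the matching bounds have appeared before.

Section 2 fixes the class of problems and of methods. Section 3 contains the upper bounds, and Section 4 the construction of the unfavourable operators. The main results are proved in Section 5. In Section 6 we draw conclusions for the scheme of [18] and its parameter choice.

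## 2 The scope of the problem

Let $X$ and $Y$ be real, separable and infinite dimensional. We take $\bar x=0$ unless stated otherwise. By $\mathcal F(\eta,L)$ we denote the set of Fréchet differentiable operators $F:X\to Y$ that satisfy (1.3) and

$$\|F'(x)\|\le1,\qquad\|F'(x)-F'(\tilde x)\|\le L\|x-\tilde x\| \tag{2.1}$$

for all $x,\tilde x\in X$, as well as

$$x_k\rightharpoonup x\ \Longrightarrow\ F(x_k)\to F(x)\ \text{ and }\ F'(x_k)^*z\to F'(x)^*z\ \text{ for all }z. \tag{2.2}$$

Apart from the bound on $F'$, the class $\mathcal F(1,L)$ is given by conditions (2.3), (2.4) and (2.6) of [18]. Throughout, $0<\nu\le1/2$ and $L,\rho,\delta>0$. A problem $(F,x^\dagger,y^\delta)$ is *admissible* if $F\in\mathcal F(\eta,L)$ and if (1.2), (1.4) hold with $y=F(x^\dagger)$. We write $A=F'(x^\dagger)$.

An *evaluation* at $x$ returns $F(x)$ and the whole operator $F'(x)$. A *method with budget $N$* receives $y^\delta$, makes at most $N$ evaluations and returns some $\hat x\in X$. The evaluation points and the output are arbitrary measurable functions of $y^\delta$, the earlier answers and a random seed. The method and $N$ may depend on $\eta,L,\nu,\rho,\delta$. Our lower bounds refer to this model. They make no assertion about methods tailored to one particular operator.

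Let $\lambda=0.3833\ldots$ be the positive root in (1.6), and put

$$q=\frac1{1+\lambda},\qquad p=1+q,\qquad\theta=1-q=2-p.$$

We shall use

$$\lambda>\tfrac38,\qquad p<\tfrac74,\qquad\lambda^q=\tfrac12,\qquad p(1+\lambda)=2(1+\lambda^p). \tag{2.3}$$

The equation $2^{1+\lambda}=1/\lambda$ has no rational solution in $(0,1)$. By the Gelfond–Schneider theorem, $\lambda$ and $\theta$ are therefore transcendental.

The optimal error for linear problems is

$$E_0=\rho^{1-a}\delta^a,\qquad a=\frac{2\nu}{1+2\nu}\le\frac12,$$

see [4]. For $0\le\eta\le1$ we define

$$\Lambda=\max\Big\{1,\frac{LE_0^2}{\delta}\Big\},\qquad K_1=\Lambda^{q/(1-2aq)},\qquad K=\min\Big\{K_1,\frac1{\sqrt{1-\eta^2}}\Big\}, \tag{2.4}$$

with $K=K_1$ if $\eta=1$. Note that $1-2aq\ge\theta$. Our goal is to show that the optimal error for admissible problems is

$$E=K^aE_0=\rho^{1-a}(K\delta)^a. \tag{2.5}$$

Thus the nonlinearity acts as if it multiplied the noise level by $K$.

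Let $\eta=1$. If $\nu<1/2$, then $K\to\infty$ and $K\delta\to0$ as $\delta\to0$. For small $\delta$ we have $K=(LE^2/\delta)^q$, and hence

$$E=\big(\rho L^{2\nu q}\big)^{1/(1-2\nu+4\nu\theta)}\,\delta^\mu. \tag{2.6}$$

If $\nu=1/2$, then $E=\max\{1,L\rho\}^{1/(2\lambda)}\sqrt{\rho\delta}$.

Finally we recall the iteration of [18]. It minimizes in each step the replacement functional $J_\alpha(x)+C\|x-x_k\|^2-\|F(x)-F(x_k)\|^2$ by means of the fixed point map

$$\Phi_\alpha(x,\xi)=\frac{F'(x)^*(y^\delta-F(\xi))+C\xi}{C+\alpha}.$$

We start at $x_0=0$ and allow any number $1\le l_k\le\infty$ of inner steps:

$$x_{k,0}=x_k,\qquad x_{k,l+1}=\Phi_\alpha(x_{k,l},x_k),\qquad x_{k+1}=x_{k,l_k}. \tag{2.7}$$

## 3 On the error of almost critical points

We begin with the estimate in which $\theta$ originates.

**Lemma 1** *Let $F\in\mathcal F(1,L)$. Then, for all $x,h\in X$,*

$$\|F(x+h)-F(x)\|\le16\max\big\{\|F'(x)h\|,\ \|F'(x)h\|^\theta(L\|h\|^2)^q\big\}. \tag{3.1}$$

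*Proof.* Put $\gamma(t)=F(x+th)$ and $H(s)=\int_{-s}^s\|\gamma'(t)\|\,dt$. Condition (1.3) gives

$$|t-s|\,\|\gamma'(s)\|\le2\|\gamma(t)-\gamma(s)\|.$$

We apply this to the pairs $(s,-\lambda s)$ and $(-s,\lambda s)$ and add the results:

$$(1+\lambda)\,sH'(s)\le2\big(H(s)+H(\lambda s)\big),\qquad s>0. \tag{3.2}$$

By (2.3), the function $s^p$ satisfies (3.2) with equality.

Fix $0<\tau\le1$ and $M>(\lambda\tau)^{-p}H(\tau)$. Then $Z(s)=H(s)-Ms^p$ satisfies (3.2) and is negative on $[\lambda\tau,\tau]$. If $Z$ had a first zero $s_*>\tau$, then (3.2) would give $Z'\le0$ on $[\tau,s_*]$, which is impossible. Thus $H(1)<M$.

Write $v=\|F'(x)h\|$ and $\ell=L\|h\|^2$. Since $\|\gamma'(t)\|\le v+\ell|t|$, we conclude that

$$\|F(x+h)-F(x)\|\le H(1)\le(\lambda\tau)^{-p}(2\tau v+\tau^2\ell).$$

Take $\tau=1$ if $v\ge\ell$, take $\tau=v/\ell$ if $0<v<\ell$, and let $\tau\to0$ if $v=0$. In each case (3.1) follows, because $3\lambda^{-p}=6/\lambda<16$. ∎

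The source condition enters through the interpolation inequality $\|(A^*A)^\nu e\|\le\|Ae\|^{2\nu}\|e\|^{1-2\nu}$, see [4]. For $\eta\le1$, (1.3) gives $\|A(x-x^\dagger)\|\le2\|F(x)-y\|$, and hence

$$|\langle x^\dagger,x-x^\dagger\rangle|\le\rho\,\big(2\|F(x)-y\|\big)^{2\nu}\|x-x^\dagger\|^{1-2\nu}. \tag{3.3}$$

Let $r_\alpha(x)=F'(x)^*(F(x)-y^\delta)+\alpha x$ denote half the gradient of $J_\alpha$.

**Proposition 2** *Consider an admissible problem with $\eta\le1$, and let $0<\alpha\le\delta^2/E^2$. Every $x\in X$ with*

$$\|r_\alpha(x)\|\le\delta\sqrt\alpha \tag{3.4}$$

*satisfies $\|x-x^\dagger\|\le C_*\delta/\sqrt\alpha$, where $C_*=134^{1/\theta}$.*

*Proof.* As a function of $\rho$, the quantity $E$ is continuous, increasing and unbounded. After enlarging $\rho$ we may thus assume $\alpha=\delta^2/E^2$. Put

$$e=x-x^\dagger,\qquad d=F(x)-y,\qquad v=F'(x)e,\qquad S^2=\|v\|^2+(1-\eta^2)\|d\|^2+\alpha\|e\|^2.$$

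Squaring $\|d-v\|\le\eta\|d\|$ gives, as in [12],

$$2\langle d,v\rangle\ge\|v\|^2+(1-\eta^2)\|d\|^2.$$

Moreover,

$$\langle r_\alpha(x),e\rangle=\langle d,v\rangle+\langle y-y^\delta,v\rangle+\alpha\|e\|^2+\alpha\langle x^\dagger,e\rangle.$$

With (3.4) we obtain

$$\tfrac12S^2+\tfrac\alpha2\|e\|^2\le\delta\|v\|+\delta\sqrt\alpha\|e\|+\alpha|\langle x^\dagger,e\rangle|.$$

Since $\delta\|v\|\le\frac14S^2+\delta^2$ and $\delta\sqrt\alpha\|e\|\le\frac\alpha2\|e\|^2+\frac12\delta^2$, this yields

$$S^2\le6\delta^2+4\alpha|\langle x^\dagger,e\rangle|. \tag{3.5}$$

Write $S=z\delta$, so that $\|e\|\le zE$ and $\|v\|\le z\delta$. We have to show $z\le C_*$ and may assume $z\ge1$. By (2.4) and (2.5),

$$\max\{1,(LE^2/\delta)^q\}\le(\Lambda K_1^{2a})^q=K_1.$$

Lemma 1 with $h=-e$, together with $\theta+2q=p$, therefore gives $\|d\|\le16z^pK_1\delta$. We also have $\sqrt{1-\eta^2}\,\|d\|\le z\delta$. Hence $\|d\|\le16z^pK\delta$.

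Now (3.3) and $\rho(K\delta)^{2\nu}=E^{1+2\nu}$ imply

$$|\langle x^\dagger,e\rangle|\le\rho\,(32z^pK\delta)^{2\nu}(zE)^{1-2\nu}\le32z^pE^2.$$

Inserting this in (3.5), we find $z^2\le6+128z^p\le134z^p$, that is, $z^\theta\le134$. ∎

We have not tried to optimize $C_*$. The next result shows that (2.7) reaches (3.4) after a controlled number of steps.

**Proposition 3** *Let $F$ satisfy (2.1), let $\alpha>0$ and put $C=4\max\{1,L\sqrt{J_\alpha(0)}\}$. For any choice of the $l_k$, the iteration (2.7) is well defined, and (3.4) holds for some iterate $x_k$ with*

$$k\le\frac98\,\frac{(C+\alpha)J_\alpha(0)}{\alpha\delta^2}. \tag{3.6}$$

*Proof.* Suppose that $\xi=x_k$ satisfies $J_\alpha(\xi)\le J_\alpha(0)$. Then $L\|F(\xi)-y^\delta\|\le C/4$, so $\Phi_\alpha(\cdot,\xi)$ is a contraction with constant $1/4$. The increments $h_l=x_{k,l}-\xi$ satisfy

$$h_1=-\frac{r_\alpha(\xi)}{C+\alpha},\qquad\|h_{l+1}-h_1\|\le\tfrac14\|h_l\|.$$

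By induction, $\|h_l-h_1\|\le\frac13\|h_1\|$ for $1\le l\le\infty$. For $h=h_{l_k}$, Taylor's formula and (2.1) give

$$\begin{aligned}J_\alpha(\xi+h)-J_\alpha(\xi)&\le2\langle r_\alpha(\xi),h\rangle+\big(L\|F(\xi)-y^\delta\|+1+\alpha\big)\|h\|^2\\&\le(C+\alpha)\big(\|h-h_1\|^2-\|h_1\|^2\big)\le-\frac89\,\frac{\|r_\alpha(\xi)\|^2}{C+\alpha}.\end{aligned}$$

So $J_\alpha(x_k)$ is non-increasing. Each step at which (3.4) fails lowers it by at least $8\alpha\delta^2/(9(C+\alpha))$, and (3.6) follows. ∎

For comparison we recall the known rate for global minimizers, cf. [7, 9].

**Lemma 4** *For an admissible problem with $\eta\le1$ and for $\alpha=\delta^2/E_0^2$, every global minimizer $x$ of $J_\alpha$ satisfies $\|x-x^\dagger\|\le9E_0$.*

*Proof.* Put $e=x-x^\dagger$ and $z^2\delta^2=\|F(x)-y^\delta\|^2+\alpha\|e\|^2$, so that $\|e\|\le zE_0$. From $J_\alpha(x)\le J_\alpha(x^\dagger)$ we get $z^2\delta^2\le\delta^2+2\alpha|\langle x^\dagger,e\rangle|$. If $z\ge1$, then $\|F(x)-y\|\le2z\delta$, and (3.3) gives $z^2\le1+8z$. Thus $z\le9$. ∎

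## 4 On the construction of unfavourable operators

We first construct a scalar function that vanishes near the origin, grows like $|t|^p$ over a long range, and violates the cone condition only by a bounded amount. Fix $\chi\in C^\infty[0,\infty)$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $-2\le\chi'\le0$.

**Lemma 5** *There is an absolute constant $0<c\le1/4$ such that for every $T\ge2$ there is an odd function $g\in C^\infty(\mathbb R)$ with the following properties.*

*(a) $g=0$ on $[-1,1]$, and $g''(t)=0$ for $|t|\ge2T$.*

*(b) $0\le g'\le T^q$, $\ |g''|\le1/84$, $\ g(T)=cT^p$ and $g'(T)=cpT^q$.*

*(c) For all $s\ne t$,*

$$g'(s)\Big(g'(s)-2\,\frac{g(t)-g(s)}{t-s}\Big)\le\frac14.$$

*Proof.* Define

$$w(t)=pq\int_0^{|t|}r^{q-1}\chi(r/T)\,dr,\qquad W(t)=\int_0^tw(r)\,dr,\qquad g(t)=c\,(1-\chi(|t|))\,W(t).$$

The function $w$ is even, equals $p|t|^q$ for $|t|\le T$, and is constant for $|t|\ge2T$. On $(0,\infty)$ it is non-decreasing, whereas $w(t)/t^q=pq\int_0^1r^{q-1}\chi(tr/T)\,dr$ is non-increasing. Hence, for $s>0$,

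$$w(r)\ge w(s)\min\{1,|r/s|^q\},\qquad r\in\mathbb R. \tag{4.1}$$

The function $g$ is smooth, odd and non-decreasing, and (a) holds. On $[-2,2]$ the function $g/c$ does not depend on $T$, and outside this interval $|g''|\le2c$. So we can fix $c\le1/4$, independently of $T$, such that $|g''|\le1/84$. Then $g'\le1/42$ on $[-2,2]$, and $g'\le cp(2T)^q\le T^q$ elsewhere. This proves (b).

Next we show that

$$\frac{W(t)-W(s)}{t-s}\ge\frac{w(s)}2,\qquad s>0,\ t\ne s. \tag{4.2}$$

The left-hand side is the mean of $w$ between $s$ and $t$. Outside $[-s,s]$ we have $w\ge w(s)$, so it suffices to treat $-s\le t<s$. By (4.1) and scaling, we need that the mean of $|r|^q$ over $[t,1]$ is at least $1/2$ for $-1\le t<1$. For $t\ge0$ this mean is at least $1/p$. For $t=-\zeta<0$ the claim reads

$$2(1+\zeta^p)-p(1+\zeta)\ge0.$$

The left-hand side is convex in $\zeta$. By (2.3) it vanishes at $\zeta=\lambda$ together with its derivative. This proves (4.2).

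In (c) we may assume $s\ge0$. If $s\le42$, then $0\le g'(s)\le1/2$, and (c) follows from the monotonicity of $g$. If $s>42$ and $|t|\ge2$, then (c) follows from (4.2). Finally let $s>42$ and $|t|<2$. By (4.1) we have $g(s)\ge sg'(s)/p$, and also $g(t)\le cW(2)\le2g'(s)$. Since $p<7/4$,

$$\frac{g(s)-g(t)}{s-t}\ge g'(s)\,\frac{4s/7-2}{s+2}\ge\frac{g'(s)}2.\qquad∎$$

We now place $g$ along a unit vector $u\in\mathbb R^n$. The region where it vanishes has to widen at infinity, since otherwise one evaluation at a distant point would reveal $u$. We therefore put

$$\kappa=\frac1{100T^3},\qquad m(x)=1+\int_0^{\kappa\|x\|}(1-\chi(r))\,dr,$$

$$G_u(x)=m(x)\,g\Big(\frac{\langle x,u\rangle}{m(x)}\Big),\qquad\Psi_u(x)=(x,G_u(x))\in\mathbb R^{n+1}.$$

The function $m$ is smooth, equals one for $\|x\|\le1/\kappa$, and satisfies

$$m(x)\ge\max\{1,\kappa\|x\|/2\},\qquad\|\nabla m\|\le\kappa,\qquad\|\nabla^2m\|\le2\kappa^2. \tag{4.3}$$

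**Proposition 6** *The map $\Psi_u$ is smooth and injective, with $\|\Psi_u'\|\le2T^q$ and $\|\Psi_u''\|\le1$. It satisfies (1.3) on $\mathbb R^n$ with $\eta^2=1-1/(8T^{2q})$. Moreover, $G_u$ vanishes in a neighbourhood of the cone*

$$\Gamma_u=\{x:|\langle x,u\rangle|\le\kappa\|x\|/4\}.$$

*Proof.* On $\Gamma_u$ we have $|\langle x,u\rangle|\le m(x)/2$, which gives the last assertion.

Put $b(z)=g(z)-zg'(z)$. For $|z|\le2T$, the two terms $g(z)$ and $zg'(z)$ have the same sign and modulus at most $2T^p$. For $|z|\ge2T$ we have $b'(z)=0$. So $|b|\le2T^p$, and we set

$$\epsilon=2T^p\kappa\le\frac1{50T}.$$

With $z=\langle x,u\rangle/m(x)$ we compute

$$\nabla G_u=g'(z)u+b(z)\nabla m,\qquad\nabla^2G_u=\frac{g''(z)}m(u-z\nabla m)\otimes(u-z\nabla m)+b(z)\nabla^2m.$$

Since $g''(z)=0$ for $|z|\ge2T$, it follows that

$$\|\Psi_u'\|^2\le1+(T^q+\epsilon)^2\le4T^{2q},\qquad\|\Psi_u''\|\le\frac{(1+2T\kappa)^2}{84}+4T^p\kappa^2\le1.$$

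To prove (1.3), let $x=\tilde x+h$ and put $\tilde m=m(\tilde x)$, $s=\langle\tilde x,u\rangle/\tilde m$, $t=\langle x,u\rangle/\tilde m$. We compare

$$D=G_u(x)-G_u(\tilde x),\qquad V=\langle\nabla G_u(\tilde x),h\rangle$$

with the quantities obtained by freezing $m$,

$$D_0=\tilde m\,(g(t)-g(s)),\qquad V_0=\tilde m\,g'(s)(t-s).$$

Lemma 5 gives $|D_0|,|V_0|\le T^q\|h\|$ and $V_0^2-2V_0D_0\le\|h\|^2/4$. The derivative of $m\mapsto m\,g(\langle x,u\rangle/m)$ is $b(\langle x,u\rangle/m)$, so $|D-D_0|\le\epsilon\|h\|$. The formula for the gradient gives $|V-V_0|\le\epsilon\|h\|$. Consequently

$$V^2-2VD\le\big(\tfrac14+6T^q\epsilon+3\epsilon^2\big)\|h\|^2\le\tfrac12\|h\|^2.$$

The difference $d=\Psi_u(x)-\Psi_u(\tilde x)$ satisfies $\|d\|^2=\|h\|^2+D^2\le4T^{2q}\|h\|^2$. Therefore

$$\|d-\Psi_u'(\tilde x)h\|^2=(D-V)^2\le\|d\|^2-\tfrac12\|h\|^2\le\Big(1-\frac1{8T^{2q}}\Big)\|d\|^2.\qquad∎$$

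For $\sigma,R>0$ we rescale and define

$$F_u(x)=\frac{\sigma R}T\,\Psi_u\Big(\frac{Tx}R\Big),\qquad x^\dagger=Ru,\qquad y^\circ=(0,\,c\sigma RT^q). \tag{4.4}$$

The cone constant is unchanged, and

$$\|F_u'\|\le2\sigma T^q,\qquad\|F_u''\|\le\sigma T/R. \tag{4.5}$$

As $m=1$ near $Tu$, we have

$$F_u(x^\dagger)=y^\circ+(\sigma Ru,0),\qquad F_u'(x^\dagger)h=\sigma\big(h,\ cpT^q\langle h,u\rangle\big). \tag{4.6}$$

Near $\Gamma_u$ the operator $F_u$ coincides with the linear map $F^\circ x=(\sigma x,0)$. Neither $F^\circ$ nor $y^\circ$ depends on $u$, and this is what hides the solution.

**Lemma 7** *Let $u$ be uniformly distributed on $\{\pm n^{-1/2}\}^n$, and apply a method with budget $N$ to $F_u$ and $y^\circ$. With probability at least $1-2(N+1)e^{-n\kappa^2/32}$, its output satisfies*

$$\|\hat x-Ru\|\ge R/2,\qquad\|F_u(\hat x)-y^\circ\|\ge\|y^\circ\|. \tag{4.7}$$

*The same holds for any other family of operators $F_u$ that coincide with $F^\circ$ near $\Gamma_u$.*

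*Proof.* Fix the seed and run the method on $F^\circ$ and $y^\circ$. This produces at most $N$ evaluation points and an output $\hat x$, all independent of $u$. Hoeffding's inequality [8] states that

$$\mathbb P\big(|\langle x,u\rangle|>t\|x\|\big)\le2e^{-nt^2/2}$$

for fixed $x$ and $t>0$. Hence all these points lie in $\Gamma_u$ with at least the stated probability.

In that event, by induction over the evaluations, the run on $F_u$ receives the same answers and has the same output. Since $\hat x\in\Gamma_u$, we have $F_u(\hat x)=(\sigma\hat x,0)\perp y^\circ$ and

$$\|\hat x-Ru\|^2\ge\|\hat x\|^2-R\|\hat x\|+R^2\ge\tfrac34R^2.$$

Averaging over the seed completes the proof. ∎

The lemma also applies if $F_u$ is one block of an orthogonal direct sum whose other blocks and data are fixed. Indeed, a method for the sum is then a method for this block with the same budget.

It remains to choose $T$, $R$ and $\sigma$.

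**Lemma 8** *Let $\eta\le1$, $K\ge2c^{-3}$ and $K\delta\le\rho$. Choose*

$$T^q=c^3K,\qquad R=c^{4a}E,\qquad\sigma=\delta/R.$$

*Then, for every $n$ and $u$, the problem $(F_u,x^\dagger,y^\circ)$ satisfies (1.2)–(1.4) and (2.1). Moreover,*

$$R\ge c^2E,\qquad\|y^\circ\|=c^4K\delta,\qquad\|F_u'\|\le(K\delta/\rho)^{1-a}. \tag{4.8}$$

*Proof.* We have $T\ge2$, and the first two relations in (4.8) are immediate. By (4.5),

$$\|F_u'\|\le2c^3K\delta/R\le K\delta/E=(K\delta/\rho)^{1-a}\le1.$$

By (4.6) the data error is $\sigma R=\delta$. Condition (1.3) follows from Proposition 6, because

$$\frac1{8T^{2q}}\ge\frac1{K^2}\ge1-\eta^2.$$

Again by (4.6), $u$ is an eigenvector of $A^*A$ with eigenvalue at least $(c\sigma T^q)^2=(c^4K\delta/R)^2$. So $x^\dagger=(A^*A)^\nu\omega$ with

$$\|\omega\|\le R^{1+2\nu}(c^4K\delta)^{-2\nu}=\rho.$$

Finally, $K>1$ implies $\Lambda=LE_0^2/\delta$. From $K\le K_1$ and $(1-2aq)/q\ge\lambda>1/3$ we get

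$$T^{1-2aq}=(c^3K)^{(1-2aq)/q}\le c\Lambda\le c^{2a}\Lambda.$$

Since $R=(cT^q)^aE_0$, this gives

$$\|F_u''\|\le\frac{\delta T}{R^2}=\frac{L\,T^{1-2aq}}{c^{2a}\Lambda}\le L.\qquad∎$$

## 5 The optimal convergence rate

We can now prove the main result. The constants $c$ and $C_*$ are the absolute constants of Lemma 5 and Proposition 2.

**Theorem 9** *Let $0\le\eta\le1$, $0<\nu\le1/2$ and $L,\rho,\delta>0$. Define $K$ and $E$ by (2.4), (2.5), and assume $K\delta\le\rho$.*

*(i) Run (2.7) with $\alpha=\delta^2/E^2$ and $C$ as in Proposition 3, and stop at the first iterate with (3.4). For every admissible problem the error is at most $C_*E$. If $l_k=1$ for all $k$, at most $36(1+L\rho)(\rho/\delta)^4$ evaluations are used.*

*(ii) For every $N$ and every method with budget $N$ there is an admissible problem, with $F\in C^\infty$, on which the error is at least $c^2E/2$ with probability at least $1/2$.*

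*In particular, for $\eta=1$ and $0<\nu<1/2$, the optimal worst-case error of methods with finite budget has the exact order $\delta^\mu$ as $\delta\to0$.*

*Proof.* (i) The error bound is Proposition 2. The assumption gives $\delta\le E\le\rho$, so $\delta^2/\rho^2\le\alpha\le1$. Since $\|x^\dagger\|\le\rho$, we have $J_\alpha(0)\le4\rho^2$ and $C+\alpha\le5+8L\rho$. By (3.6), the number $k+1$ of evaluations is at most

$$1+\tfrac92(5+8L\rho)(\rho/\delta)^4\le36(1+L\rho)(\rho/\delta)^4.$$

(ii) Suppose first that $K\ge2c^{-3}$. Choose the parameters as in Lemma 8, and let

$$n\ge32\kappa^{-2}\ln(4N+4). \tag{5.1}$$

We regard $\mathbb R^n$ and $\mathbb R^{n+1}$ as subspaces of $X$ and $Y$, and we compose $F_u$ with the orthogonal projection onto $\mathbb R^n$. The resulting operator is smooth and depends on finitely many coordinates, so (2.2) holds. By Lemma 8 the problem is admissible. By Lemma 7, the error is at least $R/2\ge c^2E/2$ with probability at least $1/2$ for random $u$. The same is then true for at least one fixed $u$.

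If $K<2c^{-3}$, the classical linear example suffices. Take unit vectors $u\in X$ and $u'\in Y$, and let $F(x)=(\delta/E_0)\langle x,u\rangle u'$ and $y^\delta=0$. Both choices $x^\dagger=\pm E_0u$ are admissible. For one of them, with probability at least $1/2$, the error is at least $E_0\ge K^{-1/2}E\ge c^2E$.

The last assertion follows from (2.6). ∎

By (5.1), the dimension grows only like $\ln N$. For fixed parameters as in Lemma 8, beating the bound in (ii) in dimension $n$ therefore takes exponentially many evaluations in $n$.

The operator in Theorem 9 changes with $\delta$. The next result shows that the loss also occurs for a single ill-posed equation.

**Theorem 10** *Let $0<\nu<1/2$ and $L,\rho>0$, and let $\varepsilon(\delta)>0$ tend to zero as $\delta\to0$. Suppose that for every $\delta>0$ a method with finite budget $N(\delta)$ is given. Then there exist*

- *an injective, twice continuously differentiable operator $F\in\mathcal F(1,L)$,*
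- *an element $x^\dagger$ with (1.4),*
- *noise levels $\delta_j\to0$ and data $y^{\delta_j}$ with $\|y^{\delta_j}-F(x^\dagger)\|\le\delta_j$,*

*such that, for each $j\ge1$, the output $\hat x$ for $y^{\delta_j}$ satisfies*

$$\|\hat x-x^\dagger\|\ge\varepsilon(\delta_j)\,\delta_j^\mu,\qquad\|F(\hat x)-y^{\delta_j}\|\ge j\,\delta_j \tag{5.2}$$

*with probability at least $1-2^{-j}$.*

*Proof.* Let $K^{(j)}$ and $E^{(j)}$ be the quantities (2.4), (2.5) for $\eta=1$ and the parameters $2^{-j}L$, $2^{-j}\rho$, $\delta_j$. By (2.6) and the limits stated before it, we can choose $\delta_j\downarrow0$ so small that

$$c^4K^{(j)}\ge j,\qquad K^{(j)}\delta_j\le2^{-j}\rho/j,\qquad\tfrac12c^2E^{(j)}\ge\varepsilon(\delta_j)\delta_j^\mu.$$

Lemma 8 applies and provides $T_j,R_j,\sigma_j$, and with them $\kappa_j$. Choose $n_j$ such that

$$2(N(\delta_j)+1)\,e^{-n_j\kappa_j^2/32}\le8^{-j}.$$

For $u_j\in\{\pm n_j^{-1/2}\}^{n_j}$, let $F_j$ and $y_j^\circ$ be given by (4.4). Identify $X$ with $\bigoplus_j\mathbb R^{n_j}$ and $Y$ with $\bigoplus_j\mathbb R^{n_j+1}$, and put

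$$F(x)=\big(F_j(x^{(j)})\big)_j,\qquad x^\dagger=(R_ju_j)_j.$$

We first check the assumptions. We have $F_j(0)=0$, $\|F_j'\|\le j^{-1/2}$ and $\|F_j''\|\le2^{-j}L$. Hence the finite partial sums of $F$ converge uniformly on bounded sets, together with their first and second derivatives. So $F$ is twice continuously differentiable and satisfies (2.1). It also inherits (2.2) from the partial sums. It is injective because each block is, and (1.3) with $\eta=1$ follows by summing squares over the blocks. Since $R_j\le2^{-j}\rho$, we have $x^\dagger\in X$. The operator $A$ is block diagonal and the source elements of the blocks have norm at most $2^{-j}\rho$, so (1.4) holds.

Let $y^{\delta_j}$ be $F(x^\dagger)$ with its $j$-th block replaced by $y_j^\circ$. The data error is then $\delta_j$.

Now draw the $u_j$ independently and uniformly. For a fixed sequence $\mathbf u=(u_i)_i$, let $\pi_j(\mathbf u)$ be the probability, with respect to the seed, that (5.2) fails. This function is measurable, since $F(x)$, $F'(x)$, $x^\dagger$ and $y^{\delta_j}$ depend continuously on $(\mathbf u,x)$. Conditioning on all $u_i$ with $i\ne j$ and using Lemma 7 and (4.8), we obtain $\mathbb E\,\pi_j\le8^{-j}$. Hence

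$$\mathbb E\sum_j2^j\pi_j\le\frac13.$$

So there is one sequence $\mathbf u$ with $\pi_j(\mathbf u)\le2^{-j}$ for all $j$. ∎

For the same operator and data, the global minimizers of Lemma 4 have error $O(\delta_j^a)$, and $a>\mu$. If $\varepsilon$ decays slowly enough, the given methods therefore fail to approximate these minimizers to within $O(\delta_j^a)$.

For $\eta>1$, a small shear of the data space removes the noise from our example.

**Theorem 11** *Let $\eta>1$, $0<\nu<1/2$ and $L,\rho>0$. There is $R>0$, depending only on these numbers, with the following property. For every $N$ and every method with budget $N$ there is an admissible problem with exact data and $F\in C^\infty$ on which the error is at least $R/2$ with probability at least $1/2$.*

*Proof.* Choose $T\ge2$ so large that $\beta=1/(cT^q)$ satisfies $\beta\le1$ and $(1+\beta)^2\le\eta$. On $\mathbb R^n\times\mathbb R$ define

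$$Q_u(\xi,t)=(\xi-\beta tu,\ t).$$

Both $Q_u$ and its inverse have norm at most $1+\beta$. Hence $\tilde F_u=Q_uF_u$ satisfies (1.3) with the given $\eta$. It coincides with $F^\circ$ near $\Gamma_u$. By (4.6),

$$\tilde F_u(Ru)=y^\circ,\qquad\tilde F_u'(Ru)h=\sigma\big(h-p\langle h,u\rangle u,\ cpT^q\langle h,u\rangle\big).$$

Thus $y^\circ$ is the exact right-hand side for $x^\dagger=Ru$, and $u$ is an eigenvector of $A^*A$ with eigenvalue at least $\sigma^2$. For $\sigma=LR/(2T)$ we obtain, with (4.5),

$$\|\tilde F_u''\|\le L,\qquad\|\tilde F_u'\|\le2LR,\qquad\|\omega\|\le R^{1-2\nu}(2T/L)^{2\nu}.$$

So (2.1) and (1.4) hold for a sufficiently small $R$ that does not depend on $n$. We choose $n$ by (5.1) and conclude with Lemma 7, as in the proof of Theorem 9. ∎

## 6 Application to the replacement functional scheme

By Theorem 9, the stopped iteration (2.7) is optimal up to an absolute constant among all methods with finite budget, provided $\eta\le1$, $0<\nu\le1/2$ and $K\delta\le\rho$. For $\nu=1/2$ it has the rate $\sqrt\delta$ without the restriction $L\|\omega\|<1/3$. For $\eta=1$ the price is the factor $\max\{1,L\rho\}^{1/(2\lambda)}$, which no such method can avoid.

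The algorithm in [18] decreases $\alpha$, restarts from the previous result, and stops when the residual falls below a fixed multiple of $\delta$. For $\nu<1/2$ this rule need not terminate.

**Corollary 12** *Take the operator, the solution and the data $y^{\delta_j}$ constructed in Theorem 10. Start (2.7) at zero, with arbitrary $\alpha,C>0$ that may change from step to step. Then all iterates and all their accumulation points satisfy (5.2). In particular, for any fixed $\tau$, the criterion $\|F(x)-y^{\delta_j}\|\le\tau\delta_j$ is never met if $j>\tau$.*

*Proof.* If the $j$-th blocks of $x$ and $\xi$ vanish, then so does that of $\Phi_\alpha(x,\xi)$, because $F_j(0)=0$ and $F_j'(0)^*y_j^\circ=0$. So the iteration stays in the closed subspace $\{x^{(j)}=0\}$. On this subspace the error is at least $R_j$, and the residual is at least $\|y_j^\circ\|\ge j\delta_j$. ∎

Lepskii's balancing principle, in the form used in [14], provides a substitute that needs no knowledge of $\eta$, $\nu$ or $\rho$. For integers $0\le i\le\log_2(1/\delta)$, let $z_i$ be the first iterate with (3.4) for $\alpha=4^i\delta^2$, with $C$ as in Proposition 3. Let $\hat\imath$ be the largest index such that

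$$\|z_{\hat\imath}-z_i\|\le2C_*2^{-i}\qquad\text{for all }i\le\hat\imath.$$

**Corollary 13** *For every admissible problem with $\eta\le1$ and $\delta\le E\le1$, we have $\|z_{\hat\imath}-x^\dagger\|\le6C_*E$.*

*Proof.* Let $i_*$ be the largest integer with $2^{-i_*}\ge E$. It lies in the range of indices. Proposition 2 gives $\|z_i-x^\dagger\|\le C_*2^{-i}$ for $i\le i_*$, and hence $\hat\imath\ge i_*$. It follows that

$$\|z_{\hat\imath}-x^\dagger\|\le\|z_{\hat\imath}-z_{i_*}\|+\|z_{i_*}-x^\dagger\|\le3C_*2^{-i_*}\le6C_*E.\qquad∎$$

Finally we return to the uniqueness of critical points.

**Corollary 14** *For every $\eta>1$ and $L>0$ there are a smooth map $F:\mathbb R\to\mathbb R^2$ with (1.3), (2.1) and a point $x^\dagger$ with $F'(x^\dagger)\ne0$ such that the following holds. For exact data, every $\bar x$ and all sufficiently small $\alpha>0$, the functional (1.5) has a strict local minimizer that is not global.*

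*Proof.* Take $F=\tilde F_u$ and $x^\dagger=R$ from the proof of Theorem 11, with $n=1$, $u=1$ and $R=1/(2L)$. On a fixed neighbourhood of zero,

$$J_\alpha(x)=\|y^\circ\|^2+\sigma^2x^2+\alpha(x-\bar x)^2.$$

For small $\alpha$, the point $\alpha\bar x/(\sigma^2+\alpha)$ lies in this neighbourhood and is a strict local minimizer. Its value is at least $\|y^\circ\|^2$, whereas $J_\alpha(x^\dagger)=\alpha(x^\dagger-\bar x)^2$ tends to zero. ∎

In this example $F'(x^\dagger)^*$ is onto, so $x^\dagger-\bar x=F'(x^\dagger)^*\omega$ holds with arbitrarily small $L\|\omega\|>0$ if $\bar x\neq x^\dagger$ is close to $x^\dagger$. Exact data satisfy (1.2) with $\delta=\alpha\|\omega\|$. Hence the cone constant one in Theorem 14 of [18] cannot be replaced by any larger number, however much the smallness condition on $\omega$ is strengthened.
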